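# Minimax Regret of Contextual Online Preference Learning at Every Reward Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the Bradley–Terry–Luce model, a comparison between items with very different rewards is almost deterministic. For this reason, existing regret bounds for contextual preference learning contain a term exponential in the reward range $B$. We determine the true dependence on $B$ for linear rewards in dimension $d$, with adversarial contexts and horizon $T$. When one of the two compared items is scored, the minimax regret is, up to logarithmic factors and for all $B,d,T$,
$$\min\big\{BT,\;\; Bd+(Bd^2T^2)^{1/3},\;\; Bd^2+d\sqrt T\big\}.$$
A polynomial-time algorithm attains the last expression and returns confidence sets that are valid at all times. When the learner may recommend an item outside the compared pair, the minimax regret falls to $\min\{BT,\,Bd+d\sqrt T\}$. Consequently $\tilde\Theta(d^2/\varepsilon^2+Bd/\varepsilon)$ comparisons are necessary and sufficient to learn an $\varepsilon$-optimal policy. When both compared items are scored, a further term $B\sqrt{dT}$ is sufficient and in general necessary. The main tool is an elliptical potential lemma for ratios of mutual informations, valid for every finitely supported prior.

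## 1 Introduction

Reinforcement learning from human feedback (RLHF) infers a reward from pairwise judgments. Given a prompt, each candidate response or model has a feature vector, and the Bradley–Terry–Luce (BTL) model with linear scores states that
$$
\mathbb P(b\text{ is preferred to }a)=\sigma\big(\theta^{*\top}(b-a)\big),\qquad \sigma(x)=\frac1{1+e^{-x}}. \tag{1}
$$
Lu, Lee, Fang and Lu (2025) study an online version of (1). At each time the learner serves a *major item*, compares it with a second item, and pays for the suboptimality of the major item. Their aim is to minimize this regret while quantifying the uncertainty about $\theta^*$. They obtain square-root regret for i.i.d. contexts under diversity and margin conditions.

Their analysis treats the range $B$ of the scores as a constant, and the hidden factors are of order $e^{\Theta(B)}$. The same factor runs through the theory of RLHF and dueling bandits, because the slope of $\sigma$ at $B$ is about $e^{-B}$. Yet $B$ is large whenever some answers are plainly right and others plainly wrong. Xie et al. (2024) asked whether the exponential factor can be avoided. Recent work moves it from the leading term of the regret into an additive term, but the resulting bounds remain vacuous until $T$ is exponential in $B$.

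This paper finds the minimax regret as a joint function of $B$, $d$ and $T$. The answer is linear in $B$ at worst, and it depends on how many of the two compared items the learner pays for. Write
$$
\mathfrak R=\min\big\{BT,\; Bd+(Bd^2T^2)^{1/3},\; Bd^2+d\sqrt T\big\}. \tag{2}
$$

| What is scored | Minimax regret, up to logarithms |
|---|---|
| A separate recommendation | $\min\{BT,\ Bd+d\sqrt T\}$ |
| The major item | $\mathfrak R$ |
| Both compared items | $\mathfrak R+B\min\{T,\sqrt{dT}\}$ |

The first two rows hold for all parameter values. The lower bound in the third needs two side conditions, given in Theorem 4.3.

### 1.1 Major Contributions

- **The minimax regret at every reward scale.** We prove matching upper and lower bounds for the regret of the major item, with no distributional assumption on the contexts. The rate has a $T^{2/3}$ phase and a plateau at $Bd^2$ before it reaches $d\sqrt T$.

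- **An efficient algorithm with valid inference.** A polynomial-time method has regret $\tilde O(d\sqrt T+Bd^2)$, which is optimal for $T\ge Bd^2$. Its confidence ellipsoids are valid at all times under any sampling rule.

- **The optimal sample complexity of linear RLHF.** With i.i.d. prompts, an $\varepsilon$-optimal policy requires $\tilde\Theta(d^2/\varepsilon^2+Bd/\varepsilon)$ comparisons.

- **A separation between notions of regret.** If both items are scored, no algorithm can combine a $B$-free leading term with a polynomial burn-in.

### 1.2 Related Research

For linear contextual dueling bandits with both items scored, Saha (2021), Bengs et al. (2022) and Li et al. (2024) prove bounds of order $e^{O(B)}d\sqrt T$. Li et al. also prove an $\Omega(d\sqrt T)$ lower bound. Di et al. (2025) remove the exponential from the leading term. The sharpest bounds we know of are $\tilde O(d\sqrt{BT}+e^{O(B)}d^2)$, by Zhang et al. (2026), and $\tilde O(d\sqrt T+e^{O(B)}d^3)$ for a fixed item set, by Ben Yahmed et al. (2026). Both papers also treat nonlinear classes, which we do not.

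For policy learning from i.i.d. prompts, Lee et al. (2025) obtain suboptimality $\tilde O(\mathrm{poly}(B)\,d/\sqrt T+e^{O(B)}d^2/T)$. Chen et al. (2025) give the first sample bound polynomial in $B$. It is $\tilde O(dB^8\log|\mathcal F|/\varepsilon^2)$ for a linear reward class $\mathcal F$, which is of order $d^2B^8/\varepsilon^2$ for the full linear class.

We use several known ideas. Our estimator is an online Newton step (Hazan et al., 2007), which Jun et al. (2017) used for confidence sets. It is analyzed through self-concordance (Faury et al., 2020) and uses uncertainty weights (He et al., 2022). Our balanced comparisons are noisy shallow cuts in the sense of the ellipsoid method (Grötschel et al., 1988). Kane et al. (2017) exploit differences of adjacent points in a sorted list, and Gollapudi et al. (2021) randomize along a one-dimensional curve, both with noiseless feedback.

The minimax upper bounds combine information-ratio arguments (Russo and Van Roy, 2016) with minimax duality, as in Bubeck et al. (2015). The closest relatives of our potential lemma (Lemma C.2) are those of Abbasi-Yadkori et al. (2011) and Hamidi and Bayati (2021), which concern linear observations. The lower bounds adapt the near-orthogonal constructions of Dong et al. (2019) and the apple-tasting argument of Helmbold et al. (2000).

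**Notations.** The letters $c,C$ denote positive absolute constants, and $x\lesssim y$ means $x\le Cy$. With $S$ a bound on $\|\theta^*\|_2$, put $N=3dST$ and $\Lambda=\log N$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide fixed powers of $\Lambda$. We write $\|z\|_V^2=z^\top Vz$ and $x_+=\max\{x,0\}$. Mutual information is $I(\cdot\,;\cdot)$, and $\mathrm{kl}$ is the relative entropy between Bernoulli laws.

**Paper Organization.** Section 2 sets up the model, Section 3 gives the algorithm, Section 4 states the results, and Section 5 concludes. All proofs are in the supplementary material.

## 2 Contextual Bradley–Terry–Luce Model

At each time $t=1,\dots,T$, the environment presents a finite nonempty set $\mathcal A_t$ in the unit ball of $\mathbb R^d$. It may have any size, and may depend on $\theta^*$ and on the past. The learner chooses a major item $a_t$, a comparator $b_t$ and a recommendation $\hat a_t$ from $\mathcal A_t$. It then observes $y_t\sim\mathrm{Bernoulli}(\sigma(\theta^{*\top}(b_t-a_t)))$. The choice $a_t=b_t$ is allowed.

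**Assumption 2.1.** For known $S\ge1$ and $B\in[1,2S]$, we have $\|\theta^*\|_2\le S$, and $|\theta^{*\top}(b-a)|\le B$ for all $t$ and all $a,b\in\mathcal A_t$.

The usual normalization is $B=2S$, for which the second condition is automatic. The model of Lu et al. (2025) on the complete comparison graph is the case $\mathcal A_t=\{e_i\otimes X_t: i\le n\}$.

Let $\Delta_t(a)=\max_{b\in\mathcal A_t}\theta^{*\top}(b-a)$ be the gap of item $a$, and define
$$
R_0=\sum_{t=1}^T\Delta_t(\hat a_t),\qquad R_1=\sum_{t=1}^T\Delta_t(a_t),\qquad R_2=\sum_{t=1}^T\big(\Delta_t(a_t)+\Delta_t(b_t)\big).
$$
The subscript counts the compared items that are scored. Thus $R_0$ describes labeling that is separate from deployment, $R_1/T$ is the criterion of Lu et al. (2025), and $R_2$ is the usual dueling bandit regret. Let $R_k^*$ be the infimum over learners of the supremum of $\mathbb E R_k$ over environments satisfying Assumption 2.1. Clearly $R_0^*\le R_1^*\le R_2^*$.

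## 3 Cut-and-Probe Method

We first define an estimator that can be run under any sampling rule. Fix $\delta\in(0,1)$ and set
$$\beta^2=300\,d\log(1+TS^2)+\log(1/\delta),\qquad V_1=S^{-2}I_d,\qquad \tilde\theta_1=0.$$
On seeing $\mathcal A_t$, let $\hat\theta_t$ be the projection of $\tilde\theta_t$, in the norm $\|\cdot\|_{V_t}$, onto the convex set $\{\theta:\theta^\top(b-a)\le B\text{ for all }a,b\in\mathcal A_t\}$. Define the width $W_t(z)=\beta\|z\|_{V_t^{-1}}$. A pair $(a,b)$ is **balanced** if
$$
W_t(b-a)>\max\big\{1,\ \beta^2|\hat\theta_t^\top(b-a)|\big\}. \tag{3}
$$
For the pair that is played, write $z_t=b_t-a_t$ and $w_t=W_t(z_t)$, and put
$$
(m_t,h_t)=\begin{cases}(0,\ 2w_t)&\text{if the pair is balanced},\\ \big(\hat\theta_t^\top z_t,\ \max\{1,\min\{w_t,2B\}\}\big)&\text{otherwise.}\end{cases}
$$
With the residual $\xi_t=y_t-\sigma(m_t)$, the update is
$$
g_t=\frac{\xi_tz_t}{12h_t},\qquad V_{t+1}=V_t+g_tg_t^\top,\qquad \tilde\theta_{t+1}=\hat\theta_t+V_{t+1}^{-1}g_t. \tag{4}
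$$

The sampling rule rests on a dichotomy. A balanced pair cuts the confidence ellipsoid near its center, so either outcome shrinks it. If no pair is balanced, items with close estimated scores have close true scores. The item set is then effectively one-dimensional, however large it is, and a random probe along that dimension can detect an underestimated item.

**Algorithm 1 (Cut-and-Probe).** For $t=1,\dots,T$:

1. Observe $\mathcal A_t$ and compute $\hat\theta_t$.
2. If some pair is balanced, play it.
3. Otherwise take $a_t\in\arg\max_a\hat\theta_t^\top a$ and put $\gamma_t(b)=\hat\theta_t^\top(a_t-b)$. Choose $b_t$ by one of two rules, each with probability $1/2$:
   - (a) maximize $W_t(b-a_t)$ subject to $\gamma_t(b)\le4$;
   - (b) draw $s$ with density $1/(s\log 2B)$ on $[1,2B]$, and minimize $|\gamma_t(b)-s|$.
4. Observe $y_t$ and apply (4).

A round takes one convex quadratic program and time polynomial in $d$ and $|\mathcal A_t|$.

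## 4 Theoretical Results

Assumption 2.1 is in force throughout.

### 4.1 Confidence Sets

**Theorem 4.1.** Under any sampling rule, with probability at least $1-\delta$,
$$\|\hat\theta_t-\theta^*\|_{V_t}\le\beta\quad\text{for all }t\le T.$$
Moreover, on every sample path,
$$
\sum_{t=1}^T\xi_t^2\min\{w_t^2,1\}\le4\beta^4. \tag{5}
$$

**Remark 1.** The intervals $\hat\theta_t^\top z\pm W_t(z)$ therefore cover $\theta^{*\top}z$ simultaneously for all $z$ and $t$. By (5), they shrink along comparisons whose residuals are not small, at a rate that involves no curvature constant.

### 4.2 Regret Analysis

**Theorem 4.2.** For $\delta\le1/T$, Algorithm 1 satisfies $\mathbb ER_1\lesssim\beta^2\sqrt T+B\beta^4\log 2B$. With $\delta=1/T$ this is $\tilde O(d\sqrt T+Bd^2)$.

**Remark 2.** The algorithm adapts to a margin condition. Suppose that for all $t$ and $x>0$, the probability that some item has $0<\Delta_t(a)\le x$ is at most $\alpha x$. Then $\mathbb ER_1=\tilde O((\alpha d^4T)^{1/3}+Bd^2)$; see Section B. In the setting of Lu et al. (2025) on the complete graph, this lowers the cumulative regret from order $T^{1/2}$ to $T^{1/3}$ and needs no covariate diversity. Their leading term has the better dependence on the number of items.

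### 4.3 Minimax Rates

The following is our main result.

**Theorem 4.3.** With $\mathfrak R$ as in (2), the following hold for all $d,T,B,S$.

1. $R_0^*=\tilde\Theta\big(\min\{BT,\ Bd+d\sqrt T\}\big)$.
2. $R_1^*=\tilde\Theta(\mathfrak R)$.
3. $R_2^*=\tilde O\big(\mathfrak R+B\min\{T,\sqrt{dT}\}\big)$. This is tight up to logarithmic factors if $d\ge100\log 2T$ and $2S\ge B\sqrt d$.

The lower bounds in parts 1 and 2 hold for a fixed item set and $\|\theta^*\|_2\le B/2$.

*Proof Sketch.* The full proof is in Sections C to E. By duality, it suffices to bound the Bayesian regret for every finite prior. We assign each comparison an *index*. Up to logarithms, it is the largest fraction of the information in a fictitious Gaussian measurement of $\theta^*$ that the comparison reveals. The indices of the played pairs sum to $\tilde O(d)$ in expectation, under any policy.

Suppose every pair has a small index. Then the items form clusters, and score differences within a cluster have small variance. The clusters lie along a chain whose expected total variation is at most $2B$. It follows that the greedy item has expected gap
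$$\tilde O\big(\sqrt{d\,\bar\iota}+B\iota_0\big),$$
where $\bar\iota$ is the largest index of any pair and $\iota_0$ is the largest index of a pair containing the greedy item. The upper bounds come from trading this against the cost of playing a pair of large index, together with Theorems 4.1 and 4.2 at long horizons.

The lower bound for $R_1$ uses one safe item and a large cluster. Either the whole cluster is worse than the safe item by order $B$, or an exponentially small part of it is better by order $\rho$. Comparisons with the safe item saturate in both cases. Telling the cases apart takes about $d^2/\rho^2$ comparisons inside the cluster, so the regret is at least of order $\min\{\rho T,Bd^2/\rho^2\}$. ∎

**Remark 3.** For $B\ge\sqrt d$, the rate $\mathfrak R$ has five phases:

| Horizon $T$ | up to $d$ | $d$ to $B\sqrt d$ | $B\sqrt d$ to $Bd^2$ | $Bd^2$ to $B^2d^2$ | beyond $B^2d^2$ |
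|---|---|---|---|---|---|
| Order of $\mathfrak R$ | $BT$ | $Bd$ | $(Bd^2T^2)^{1/3}$ | $Bd^2$ | $d\sqrt T$ |

**Remark 4.** Section D also shows that $R_2^*\gtrsim B\sqrt T$ whenever $\min\{B,d\}\ge C\log 2T$, even if $B=2S$. Take $d$ of order $\log T$ and $B$ a small power of $T$. This rules out every bound on $R_2$ of the form $\mathrm{poly}(d,\Lambda)\sqrt T+\mathrm{poly}(d,B,\Lambda)$. So when both items are scored, a $B$-free leading term forces a superpolynomial burn-in.

**Corollary 4.4.** Suppose the sets $\mathcal A_t$ are i.i.d., and the learner outputs a possibly randomized policy after $T$ comparisons. The minimax expected gap of this policy on a fresh set is
$$\tilde\Theta\big(\min\{B,\ d/\sqrt T+Bd/T\}\big).$$
Hence accuracy $\varepsilon\le cB$ requires $\tilde\Theta(d^2/\varepsilon^2+Bd/\varepsilon)$ comparisons.

## 5 Conclusion

For linear rewards, saturation of the BTL link has a cost that is at most linear in the reward range. Its exact form is set by which compared items are scored.

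Several questions remain. Algorithm 1 is efficient, but the other upper bounds come from duality and do not give efficient policies. Our lower bounds use general features, so the item-specific design of Lu et al. (2025) may allow smaller rates. We have not treated sparse comparison graphs, nonlinear rewards or limiting distributions.

---

# Supplementary Material

The standard facts (F1)–(F4) are collected in Section G.

## A Proof of Theorem 4.1

**Widths.** Put $\Gamma=d\log(1+TS^2)$, $x_t=\|g_t\|^2_{V_t^{-1}}$ and $\lambda_t=\|g_t\|^2_{V_{t+1}^{-1}}=x_t/(1+x_t)$. Since $\|g_t\|_2\le1$,
$$\sum_t\lambda_t\le\sum_t\log(1+x_t)=\log\frac{\det V_{T+1}}{\det V_1}\le\Gamma.$$
We have $x_t=\xi_t^2w_t^2/(144h_t^2\beta^2)$ and $h_t\le2\max\{1,w_t\}$. Hence
$$
\lambda_t\ge\frac{\xi_t^2\min\{w_t^2,1\}}{1152\beta^2}. \tag{A.1}
$$
Summing and using $\Gamma\le\beta^2/300$ gives (5).

**Recursion.** Define
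$$\Phi_t=\|\theta^*-\hat\theta_t\|_{V_t}^2,\qquad \chi_t=\mathbf 1\{\Phi_t\le\beta^2\},\qquad X_t=g_t^\top(\theta^*-\hat\theta_t).$$
The projections are onto convex sets containing $\theta^*$, so they do not increase the distance to $\theta^*$. Thus $\Phi_1\le1$, and expanding (4) gives
$$\Phi_{t+1}\le\Phi_t+X_t^2-2X_t+\lambda_t.$$
Here we set $\hat\theta_{T+1}=\tilde\theta_{T+1}$.

Let $u_t=\theta^{*\top}z_t$, $e_t=u_t-m_t$ and $Y_t=\xi_te_t/(12h_t)$. Suppose $\chi_t=1$.

- If the pair is not balanced, then $X_t=Y_t$ and $|e_t|\le\min\{w_t,2B\}\le h_t$.
- If it is balanced, then $|e_t|\le w_t+w_t/\beta^2\le h_t$ and $|\xi_t|=1/2$. So $|X_t-Y_t|\le1/(48\beta^2)\le96\lambda_t$, by (3) and (A.1).

In both cases $|X_t|,|Y_t|\le1/12$. Therefore
$$
\Phi_{t+1}\le\Phi_t+Q_t+289\lambda_t,\qquad Q_t=Y_t^2-2Y_t. \tag{A.2}
$$

**Concentration.** Let $\mathbb E_t$ condition on everything before $y_t$, including the chosen pair. With $D_t=\sigma(u_t)-\sigma(m_t)$,
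$$\bar Y_t:=\mathbb E_tY_t=\frac{e_tD_t}{12h_t}\ge0,\qquad \mathbb E_t\xi_t^2=\sigma'(u_t)+D_t^2.$$
By (F1), $e_t^2\,\mathbb E_t\xi_t^2\le(1+2|e_t|)e_tD_t$. If $\chi_t=1$, then $1+2|e_t|\le3h_t$, and so $\mathbb E_tY_t^2\le\bar Y_t/4$. In that case $|Q_t|\le1$ and $Q_t^2\le5Y_t^2$, so
$$\mathbb E_te^{Q_t}\le1+\mathbb E_t(Q_t+Q_t^2)\le1-2\bar Y_t+6\,\mathbb E_tY_t^2\le e^{-\bar Y_t/2}.$$
Hence $\exp\sum_{s\le t}\chi_s(Q_s+\bar Y_s/2)$ is a supermartingale. By Ville's inequality, with probability at least $1-\delta$ it never exceeds $1/\delta$. On this event, induction on $t$ using (A.2) gives
$$\Phi_{t+1}+\tfrac12\sum_{s\le t}\bar Y_s\le1+289\Gamma+\log(1/\delta)\le\beta^2\quad\text{for all }t\le T.$$
This proves the theorem. ∎

Since $\chi_t\bar Y_t\le1$ always, we have also shown that
$$
\mathbb E\sum_t\chi_t\bar Y_t\le2\beta^2+\delta T. \tag{A.3}
$$

## B Proof of Theorem 4.2

Rounds with $\chi_t=0$ cost at most $\delta BT\le B$ in expectation. By (5), at most $16\beta^4$ rounds play a balanced pair, and each costs at most $B$.

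In every remaining round, $\chi_t=1$, the item $a_t$ is greedy, and (3) fails for all pairs. Let $a_t^*$ be an optimal item, and put $r_t=\Delta_t(a_t)$ and $s_t=\gamma_t(a_t^*)\in[0,B]$.

**Near rounds: $s_t\le4$.** Here $r_t\le W_t(a_t^*-a_t)$. With probability $1/2$ rule (a) is used, and then $w_t\ge r_t$ and $|\xi_t|\ge\sigma(-4)$. So (5) gives
$$
\mathbb E\sum_{\text{near }t}\min\{r_t^2,1\}\lesssim\beta^4. \tag{B.1}
$$
We have $r_t\le\min\{r_t,1\}+B\min\{r_t^2,1\}$. By Cauchy–Schwarz, near rounds cost $O(\beta^2\sqrt T+B\beta^4)$.

**Far rounds: $s_t>4$.** Put $\varrho=\max\{1,r_t/4\}$. The interval $[s_t,\ s_t+\varrho/(2\beta^2)]$ lies in $[1,2B]$, and its right end is at most $2(s_t+r_t)$. Thus rule (b) is used with $s$ in this interval with probability at least
$$\frac{\varrho}{8\beta^2(s_t+r_t)\log2B}.$$
On that event $\gamma_t(b_t)$ is at least as close to $s$ as $s_t$ is, so $s_t\le\gamma_t(b_t)\le s_t+\varrho/\beta^2$. Since $(a_t^*,b_t)$ is not balanced, $W_t(b_t-a_t^*)\le\varrho$. Consequently
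$$u_t=r_t+\theta^{*\top}(b_t-a_t^*)\ge r_t-2\varrho\ge r_t/2-2,\qquad m_t\le-s_t<-4.$$
So $e_t\ge(r_t+s_t)/2$ and $D_t\ge\sigma(-2)-\sigma(-4)\ge1/10$, while $h_t\le2B$. Averaging over the choice of $b_t$, the mean of $\bar Y_t$ is at least $c\,r_t/(B\beta^2\log2B)$. By (A.3), far rounds cost $O(B\beta^4\log2B)$. ∎

For Remark 2, bound the regret of a near round by
$$r_t\le x\mathbf 1\{0<r_t\le x\}+(B+1/x)\min\{r_t^2,1\}.$$
By (B.1) the total is $O(\alpha x^2T+\beta^4/x+B\beta^4)$. Now take $x=(\beta^4/\alpha T)^{1/3}$.

## C Proof of Theorem 4.3: Upper Bounds

The lemmas of this section are proved in Section E.

### C.1 Bayesian Reduction and the Index of a Comparison

A *finite prior* is a distribution over finitely many pairs consisting of a parameter and a deterministic rule for choosing the item sets.

**Lemma C.1.** Fix $k\in\{0,1,2\}$. Suppose that for every finite prior satisfying Assumption 2.1 with range $\min\{2B,2S\}$, some policy has Bayesian regret $\mathbb ER_k\le\mathcal B$. Then $R_k^*\le\mathcal B+1$.

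Doubling $B$ changes our rates by constant factors. So we fix a finite prior, call its range bound $B$ again, and write $\theta$ for the random parameter. Policies are deterministic. The history $H_t$ consists of everything observed before $y_t$, including $\mathcal A_t$. Within a round, all expectations and informations refer to the posterior given $H_t$.

Set
$$\tau=N^{-8},\qquad \nu=4\sqrt{2\log(2/\tau)},\qquad M=2\nu/\tau.$$
For $v\in\mathbb R^d$, let $G_v=v^\top\theta+Z$, where $Z\sim\mathcal N(0,1)$ is independent of everything else. For a pair $(a,b)$ with outcome $y$, define
$$
J(a,b)=\max_{\|v\|_2\le M}\frac{I(y;G_v)}{I(\theta;G_v)+\tau},\qquad \iota(a,b)=\Lambda J(a,b)+N^{-3}.
$$
The maximum exists by continuity, and $J\le1$ by data processing. We call $\iota$ the **index** of the pair. It is symmetric in $a,b$, and $B^2\tau\le\iota$ because $B\le N$.

**Lemma C.2 (Information potential).** Under every policy, $\mathbb E\sum_tJ_t(a_t,b_t)\lesssim d\Lambda^2$. Hence $\mathbb E\sum_t\iota_t(a_t,b_t)\lesssim d\Lambda^3$.

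### C.2 Item Sets with Small Index

Let $p_0=2^{-10}$. For a pair $(a,b)$, put $u=\theta^\top(b-a)$ and $p=\mathbb E\sigma(u)$. The pair is **tied** if $p_0\le p\le1-p_0$.

**Lemma C.3.** There is an absolute constant $c_0>0$ such that every pair, with index $\iota$, satisfies the following.

1. $I(\theta;y)\lesssim\iota$.
2. For any items $a',b'$ and $f=\theta^\top(b'-a')$, we have $\mathbb E[\sigma(u)|f|]\le(64p+C\iota)\,\mathbb E|f|+CB\tau$.
3. If $\iota\le c_0/\Lambda$ and the pair is tied, then $\mathrm{Var}(u)\lesssim\iota$.
4. If $\iota\le c_0/\Lambda$ and $p<p_0$, then $1\le\mathbb E|u|\le-2\,\mathbb Eu$.

Let $\bar\theta$ be the posterior mean. Scan the items in decreasing order of $\bar\theta^\top a$, and call an item a **leader** if it is not tied with an earlier leader. Denote the leaders, in order, by $\ell_0,\dots,\ell_K$. Thus $\ell_0$ is the greedy item.

Assign each leader to itself, and each other item $a$ to an earlier leader $\ell(a)$ tied with it. Put
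$$u_j=\theta^\top(\ell_j-\ell_0),\qquad \bar\iota=\max_{a,b}\iota(a,b),\qquad \iota_0=\max_b\iota(\ell_0,b).$$
Let $\Xi=\max_{1\le j\le K}(u_j+1)_+$, with $\Xi=0$ if $K=0$.

**Lemma C.4.** If $\bar\iota\le c_0/\Lambda$, then $\mathbb E\,\Xi\lesssim\Lambda B\iota_0$.

Suppose that $\bar\iota\le c_0/\Lambda$. Let $\Sigma$ be the posterior covariance and $\Sigma^+$ its pseudoinverse. For every item $a$ we have $\bar\theta^\top(a-\ell(a))\le0$. So Lemma C.3(3) gives
$$\theta^\top(a-\ell(a))\le\|\theta-\bar\theta\|_{\Sigma^+}\|a-\ell(a)\|_\Sigma\lesssim\|\theta-\bar\theta\|_{\Sigma^+}\sqrt{\bar\iota}.$$
Also $\theta^\top(\ell(a)-\ell_0)\le\Xi$ and $\mathbb E\|\theta-\bar\theta\|_{\Sigma^+}\le\sqrt d$. Maximizing over $a$ and taking expectations, we obtain
$$
\bar\iota\le c_0/\Lambda\quad\Longrightarrow\quad\mathbb E\Delta_t(\ell_0)\lesssim\sqrt{d\,\bar\iota}+\Lambda B\iota_0. \tag{C.1}
$$

### C.3 The Policies

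The bound $2BT$ is trivial for all three regrets.

**Regret $R_0$.** Recommend $\ell_0$ and compare a pair of index $\bar\iota$. The expected gap is $O(\sqrt{d\bar\iota}+\Lambda B\bar\iota)$. This follows from (C.1) if $\bar\iota\le c_0/\Lambda$, and from $\Delta_t\le B$ otherwise. Lemma C.2 and Cauchy–Schwarz give $\mathbb ER_0=\tilde O(d\sqrt T+Bd)$.

**Exploration rounds.** The remaining policies use a threshold $\eta\le c_0/\Lambda$. Whenever $\bar\iota>\eta$, they play a pair of index $\bar\iota$. By Lemma C.2, these rounds cost $\tilde O(Bd/\eta)$ in total. We now specify the other rounds.

**Regret $R_1$.** Play $a_t=\ell_0$ with a comparator attaining $\iota_0$. By (C.1) and Lemma C.2,
$$\mathbb ER_1=\tilde O\big(Bd/\eta+T\sqrt{d\eta}+Bd\big).$$
The choice $\eta=\min\{c_0/\Lambda,(B\sqrt d/T)^{2/3}\}$ gives $\tilde O(Bd+(Bd^2T^2)^{1/3})$. Together with Theorem 4.2, this proves $R_1^*=\tilde O(\mathfrak R)$.

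**Regret $R_2$, first policy.** Play $(\ell_0,\ell_0)$. By (C.1),
$$\mathbb ER_2=\tilde O\big(Bd/\eta+T\sqrt{d\eta}+TB\eta\big).$$
The choice $\eta=\min\{c_0/\Lambda,(B\sqrt d/T)^{2/3},\sqrt{d/T}\}$ gives $\tilde O(Bd+(Bd^2T^2)^{1/3}+B\sqrt{dT})$.

**Regret $R_2$, second policy.** Take $\eta=\min\{c_0/\Lambda,\sqrt{d/T}\}$, and run the estimator (4) in every round with $\delta=1/T$. Put $\gamma(b)=\bar\theta^\top(\ell_0-b)\ge0$. In a round with $\bar\iota\le\eta$, proceed as follows.

- (i) If some tied pair has width greater than $1/2$, play it.
- (ii) Otherwise play $a_t=\ell_0$, and let $b_t$ maximize $2W_t(b-\ell_0)-\gamma(b)$ over the items assigned to $\ell_0$. The maximum is nonnegative, since $b=\ell_0$ is allowed.

In both cases the played pair is tied, so $\mathbb E[\xi_t^2\mid H_t]\ge p(1-p)\ge p_0/2$. By (5), the expected sum of $\min\{w_t^2,1\}$ over these rounds is $O(\beta^4)$. Hence rounds of type (i) cost $O(B\beta^4)$, and the expected sum of $w_t$ over rounds of type (ii) is $O(\beta^2\sqrt T)$.

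Let $\delta_t$ be the posterior probability that $\|\theta-\hat\theta_t\|_{V_t}>\beta$. Theorem 4.1 gives $\mathbb E\delta_t\le1/T$. For $\theta$ inside this ellipsoid and any difference $z$ of items, averaging $(\theta-\theta')^\top z$ over a posterior draw $\theta'$ gives
$$(\theta-\bar\theta)^\top z\le2W_t(z)+2B\delta_t.$$
Apply this with $z=a-\ell(a)$ in a round of type (ii). For $\theta$ inside the ellipsoid we get
$$\Delta_t(\ell_0)\le2w_t-\gamma(b_t)+\Xi+2B\delta_t.$$
Under the posterior, $\mathbb E\Delta_t(b_t)=\mathbb E\Delta_t(\ell_0)+\gamma(b_t)$. By Lemma C.4, the round therefore costs at most $4w_t+C\Lambda B\eta+6B\delta_t$. In total,
$$\mathbb ER_2=\tilde O\big(Bd^2+d\sqrt T+B\sqrt{dT}\big).$$

Taking the best available bound and applying Lemma C.1 proves all the upper bounds. ∎

## D Proof of Theorem 4.3: Lower Bounds

Each construction uses a prior, so we may assume that the learner is deterministic. Outcomes of self-comparisons are independent fair coins, and we condition on them.

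Let $\mathcal C_k=\{\pm k^{-1/2}\}^k$, and let $\omega$ be uniform on $\mathcal C_k$. We use two facts, valid for $v,v'\in\mathcal C_k$.

- **(H)** $\mathbb P(\omega^\top v\ge x)\le e^{-kx^2/2}$ for $x>0$, by Hoeffding's inequality.
- **(K)** Flipping one coordinate of $\omega$ changes $\rho\,\omega^\top(v-v')$ by at most $4\rho/k$. By (F2), it changes the law of the corresponding outcome by at most $2\rho^2/k^2$ in relative entropy.

### D.1 Regret $R_0$

Take $\mathcal A_t=\mathcal C_d$ and $\theta^*=\rho\omega$.

First let $\rho=\min\{B/2,\ d/(3\sqrt T)\}$. By (K) and Pinsker's inequality, flipping one coordinate changes the law of all $T$ outcomes by at most $1/3$ in total variation. So each coordinate of any recommendation is wrong with probability at least $1/3$, and each wrong coordinate costs $2\rho/d$. The expected gap is at least $2\rho/3$, and
$$
R_0^*\gtrsim\min\{BT,d\sqrt T\}. \tag{D.1}
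$$

Next let $\rho=B/2$. After at most $d/16$ comparisons, the learner has at most $2^{d/16}$ possible recommendations. By (H), with probability at least $1-2^{d/16}e^{-d/8}\ge1-e^{-1/16}$, all of them have gap at least $B/4$. Hence
$$
R_0^*\gtrsim\min\{BT,Bd\}. \tag{D.2}
$$
This proves part 1.

### D.2 Regret $R_1$

Let $L=4\log 8T$ and $k=d-1$. We claim that
$$
k\ge10L,\quad L\le\rho\le B/8\quad\Longrightarrow\quad R_1^*\gtrsim\min\{\rho T,\ Bd^2/\rho^2\}. \tag{D.3}
$$

**Construction.** The items are the safe item $0$ and the cluster $\{(1,v)/\sqrt2:v\in\mathcal C_k\}$. Let $\theta^*=\sqrt2(-\mu,\rho\omega)$, so that the cluster item $v$ has score $-\mu+\rho\,\omega^\top v$. The *low* environment has $\mu=B/4$, and the *high* environment has $\mu=3\rho/4$. In both, $\|\theta^*\|_2\le B/2$.

Call a cluster item a *hit* if $\omega^\top v\ge1/2$. Call a pair *internal* if both items lie in the cluster. Put $n=\lceil k^2/(200\rho^2)\rceil$, and define the events
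$$E_1=\{\text{at least }n\text{ internal pairs are played}\},\qquad E_2=\{\text{no hit is ever played}\}.$$
In the low environment every cluster item has gap at least $B/8$, so $R_1\ge Bn/8$ on $E_1$. In the high environment every item other than a hit has gap at least $\rho/4$, so $R_1\ge\rho T/4$ on $E_2$.

**An ideal experiment.** Let $\mathbb P^\circ$ be the law under which internal pairs follow (1), while the safe item always beats a cluster item. It does not depend on $\mu$. Let $X$ be the record of play, stopped when the $n$-th internal pair has been chosen but before its outcome, or at the horizon if this never happens.

The record contains at most $n-1$ outcomes whose law depends on $\omega$. By independence of the coordinates and (K),
$$I(\omega;X)\le\sum_{i=1}^kI(\omega_i;X\mid\omega_{-i})\le k(n-1)\frac{2\rho^2}{k^2}\le\frac k{100}.$$
If $X$ were independent of $\omega$, it would contain a hit with probability at most $2Te^{-k/8}\le e^{-k/10}$. By (F3), under $\mathbb P^\circ$ it contains a hit with probability at most
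$$\frac{k/100+\log2}{k/10}\le\frac14.$$
If $X$ contains no hit, then $E_1$ or $E_2$ occurs. So $\mathbb P^\circ(E_1)+\mathbb P^\circ(E_2)\ge3/4$.

**Coupling.** All cluster items in the low environment have score at most $-\rho/4$. The same holds for cluster items other than hits in the high environment. Outside an event of probability $Te^{-\rho/4}\le1/8$, the ideal experiment can therefore be coupled with the low environment throughout. Likewise it can be coupled with the high environment until the first hit is chosen. Thus
$$\mathbb P_{\rm low}(E_1)+\mathbb P_{\rm high}(E_2)\ge1/2.$$
Giving the two environments equal prior weight proves (D.3).

**Choice of $\rho$.** We show that $R_1^*=\tilde\Omega(\mathfrak M)$, where $\mathfrak M=\min\{BT,(Bd^2T^2)^{1/3},Bd^2\}$.

- If $B<8L$, then $\mathfrak M\le\min\{BT,Bd\sqrt T\}$, and (D.1) suffices.
- If $k<10L$, then $\mathfrak M\lesssim BL^2$, and (D.2) suffices.
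- Otherwise apply (D.3) with the point $\rho$ of $[L,B/8]$ nearest to $(Bd^2/T)^{1/3}$. According as that value lies below, inside or above the interval, the bound is of order $Bd^2/L^2$, $(Bd^2T^2)^{1/3}$ or $BT$.

Finally, $\mathfrak R\le\min\{BT,d\sqrt T\}+\min\{BT,Bd\}+\mathfrak M$. This proves part 2.

### D.3 Regret $R_2$

Since $R_2^*\ge R_1^*$, it remains to prove $R_2^*=\tilde\Omega(B\min\{T,\sqrt{dT}\})$. If $T<4$ or $B\le C\log 2T$, this follows from (D.1) and (D.2). Assume otherwise.

Let $k=\lceil64\log 2T\rceil$. By (H) and a union bound, there are $v_1,\dots,v_T\in\mathcal C_k$ with $v_i^\top v_j\le1/4$ for $i\ne j$. Fix an integer $1\le m\le\min\{d/(k+1),T/4\}$, and put $q=\lfloor\sqrt{T/m}\rfloor\ge2$.

Play $m$ independent blocks in succession, each on its own $k+1$ coordinates. Any leftover rounds offer a single item. A block has $q$ epochs of $q$ rounds, and epoch $i$ offers the item $0$ and the *risky* item $(1,v_i)/\sqrt2$. The block's parameter is $\sqrt2\,(B/4)(-1/2,v_j)$, with $j$ uniform on $\{1,\dots,q\}$.

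The risky item has score $B/8$ in epoch $j$, and a score in $[-3B/8,-B/16]$ in the other epochs. Moreover $\|\theta^*\|_2\le B\sqrt m/2$.

First suppose that the better item always wins. Given the earlier blocks, let $\mathcal I$ be the set of epochs in which the learner would play the risky item if that item always lost to $0$.

- If $|\mathcal I|\le q/2$, then $j\notin\mathcal I$ with probability at least $1/2$. Epoch $j$ then costs $qB/4$.
- If $|\mathcal I|>q/2$, the expected number of epochs of $\mathcal I$ before $j$ is at least $\binom{|\mathcal I|}2/q\ge q/16$. Each costs at least $B/16$.

So the expected regret is at least $mqB/256\gtrsim B\sqrt{mT}$. Restoring the noise in (1) changes it by at most $2BT^2e^{-B/16}$, which is negligible for $C$ large.

The largest admissible $m$ proves part 3, and $m=1$ gives Remark 4. ∎

## E Proof of Lemmas in Section C

### E.1 Proof of Lemma C.1

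Take finite $\zeta$-nets of the unit ball and of the ball of radius $S$. Rounding items and parameters to the nets changes each score by at most $2S\zeta$.

Consider the game in which the parameter and all items lie in the nets, and the range is at most $\min\{2B,2S\}$. Both players have finitely many deterministic strategies. By von Neumann's minimax theorem, one randomized learner has expected regret at most $\mathcal B$ against every environment in this game.

In the original problem, give this learner the rounded sets and play fixed preimages of its choices. If outcomes were drawn using the rounded scores, then for small $\zeta$ the original environment would act as a randomized strategy in the finite game. Using the true scores instead changes the law of play by at most $TS\zeta$ in total variation, and changes each gap by at most $4S\zeta$. For small $\zeta$, the expected regret increases by at most $1$. ∎

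### E.2 Proof of Lemma C.2

Let $v_t$ attain $J_t(a_t,b_t)$, and let $I_t$ denote information under the posterior given $H_t$. The denominator $I_t(\theta;G_{v_t})+\tau$ lies in $[\tau,\ \tau+M^2S^2]$. Cover this range by $O(\Lambda)$ intervals $[q,2q)$ with $q\ge\tau$. Fix one, and let $\mathcal T$ be the set of rounds whose denominator lies in it. It suffices to show that
$$\mathbb E\sum_{t\in\mathcal T}J_t\lesssim d\Lambda.$$

**Fictitious data.** We build side observations that the learner never sees. Their noises are standard Gaussian and independent of the game.

Start with $\mathbf G_0=(\sqrt\tau/S)\theta+Z_0\in\mathbb R^d$ and the matrix $U=(\tau/S^2)I_d$. *Select* a round $t\in\mathcal T$ if $v_t^\top U^{-1}v_t>1$. In that case append $v_t^\top\theta+Z_t$ to the side observations, and add $v_tv_t^\top$ to $U$. Let $\mathbf G_t$ denote the side observations after this step.

Selection is determined by $H_t$. Each selection at least doubles $\det U$. So the number of selections is at most
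$$n_0=d\log_2(1+TM^2S^2/\tau)\lesssim d\Lambda.$$

**Simulation.** For every $t\in\mathcal T$, the updated matrix satisfies $v_t^\top U^{-1}v_t\le1$. Given $(\theta,H_t)$, the least-squares estimate of $\theta$ from $\mathbf G_t$ has law $\mathcal N(\theta,U^{-1})$ and is independent of $y_t$. Take its inner product with $v_t$, and add independent Gaussian noise of variance $1-v_t^\top U^{-1}v_t$. The result has the same joint law with $y_t$ as $G_{v_t}$. By data processing,
$$
I_t(y_t;\mathbf G_t)\ge I_t(y_t;G_{v_t})\ge qJ_t\qquad(t\in\mathcal T). \tag{E.1}
$$

**Accounting.** Given $(\theta,H_t)$, the variables $H_{t+1}$ and $\mathbf G_t$ are independent. Here we set $H_{T+1}=(H_T,y_T)$. The chain rule gives
$$I(\theta;\mathbf G_t\mid H_{t+1})=I(\theta;\mathbf G_t\mid H_t)-I(H_{t+1};\mathbf G_t\mid H_t)\le I(\theta;\mathbf G_t\mid H_t)-I(y_t;\mathbf G_t\mid H_t).$$
Given $(\theta,H_t)$, a new side observation is independent of the old ones. It therefore adds at most $I_t(\theta;G_{v_t})\le2q$, and so
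$$I(\theta;\mathbf G_t\mid H_t)\le I(\theta;\mathbf G_{t-1}\mid H_t)+2q\,\mathbb P(t\text{ is selected}).$$
Finally, $I(\theta;\mathbf G_0\mid H_1)\le\tau/2\le q$ by (F4). Telescoping yields
$$\sum_tI(y_t;\mathbf G_t\mid H_t)\le q(1+2n_0).$$
By (E.1), $\mathbb E\sum_{t\in\mathcal T}J_t\le1+2n_0$. ∎

### E.3 Proof of Lemma C.3

**A bound at each scale.** Let $f=\theta^\top z-m$, where $z$ is a difference of items and $|m|\le B$. For $s\ge\tau$, put
$$G=\nu f/s+Z,\qquad \phi(s)=\mathbb E\min\{f^2/s^2,1\}.$$
Up to a shift, $G$ is an admissible $G_v$. Note that $\mathbb P(|Z|>\nu/4)\le\tau$ and $\nu^2\lesssim\Lambda$.

Let $F=1+2\nu B/\tau$ and $Q=(1-\tau)\mathcal N(0,1)+\tau\mathcal N(0,F^2)$. Bounding $Q$ below by either component gives, for $|x|\le F$,
$$\mathrm{KL}(\mathcal N(x,1)\,\|\,Q)\le\min\{x^2/2+2\tau,\ \log(F/\tau)+1\}.$$
By (F4), $I(\theta;G)\le C\Lambda\phi(s)+2\tau$. The definition of $J$ now gives
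$$
I(y;G)\le C\iota\,\phi(s)+3\tau. \tag{E.2}
$$

**Part 1.** Take $f=u$ and $s=\tau$. We have $I(\theta;y)=I(y;G)+I(\theta;y\mid G)$. The first term is $O(\iota)$ by (E.2). By (F4) and (F2), the second is at most
$$\mathbb E\,\mathrm{kl}\big(\sigma(u)\,\|\,\sigma(\tau G/\nu)\big)\le\tau.$$

**Part 2.** Let $E=\{|G|\ge\nu/2\}$. When $|Z|\le\nu/4$, the inequality $|f|\ge s$ implies $E$, and $E$ implies $|f|\ge s/4$. In particular $\mathbb P(E)\le16\phi(s)+\tau$.

Apply (F3) to the joint law of $(y,G)$ and the product of its marginals. This gives $\mathbb P(y=1,E)\le I(y;G)+2p\,\mathbb P(E)$. With (E.2),
$$\mathbb P(y=1,|f|\ge s)\le(32p+C\iota)\phi(s)+6\tau.$$
Integrate over $s\in[\tau,B]$, and use $\int_0^\infty\phi(s)\,ds=2\mathbb E|f|$. The range $s<\tau$ contributes at most $\tau$.

**Part 3.** Take $f=u-\sigma^{-1}(p)$. As the pair is tied, $\sigma(u)-p$ has the sign of $f$ and magnitude at least $c\min\{|f|,1\}$. Pinsker's inequality and part 1 give $\phi(1)\lesssim\iota$.

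For $s\ge1$, let $E_\pm=\{\pm G\ge\nu/2\}$. On $E_\pm\cap\{|Z|\le\nu/4\}$ we have $\pm f\ge1/4$. Therefore
$$c\,\mathbb P(E_\pm)-2\tau\le\pm\,\mathbb E\big[(y-p)\mathbf 1_{E_\pm}\big]\le\sqrt{\mathbb P(E_\pm)\,I(y;G)/2},$$
where the second inequality is Pinsker's applied conditionally on $E_\pm$. Hence $\mathbb P(E_\pm)\lesssim I(y;G)+\tau$. By (E.2),
$$\mathbb P(|f|\ge s)\lesssim\iota\,\mathbb Ef^2/s^2+\tau.$$
It follows that
$$\mathbb Ef^2=\phi(1)+\int_1^{2B}2s\,\mathbb P(|f|\ge s)\,ds\le C\iota+C\Lambda\iota\,\mathbb Ef^2.$$
For $c_0$ small, the last term is at most $\mathbb Ef^2/2$. So $\mathrm{Var}(u)\le\mathbb Ef^2\lesssim\iota$.

**Part 4.** Since $1/2-p\le\mathbb E|u|/4$, we have $\mathbb E|u|\ge1$. Part 2 with $f=u$ gives, for $c_0$ small,
$$\mathbb Eu_+\le2\,\mathbb E[\sigma(u)|u|]\le(1/8+C\iota)\,\mathbb E|u|\le\mathbb E|u|/4.$$
Thus $-\mathbb Eu=\mathbb E|u|-2\mathbb Eu_+\ge\mathbb E|u|/2$. ∎

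### E.4 Proof of Lemma C.4

Assume $K\ge1$. Distinct leaders are not tied, so Lemma C.3(4) applies to them in one of the two orders. As the leaders are sorted by mean, it is the later leader that wins with probability below $p_0$. In particular $p_j:=\mathbb E\sigma(u_j)<p_0$ for $j\ge1$, and
$$
K\le\sum_{j=1}^K\mathbb E|u_j-u_{j-1}|\le2\sum_{j=1}^K\mathbb E(u_{j-1}-u_j)\le2B. \tag{E.3}
$$

Put $x_j=(u_j+1)_+$ and $\mathcal V=\{1\}\cup\{j\ge1:p_j>C_1\iota_0\}$, where $C_1\ge1$ is a large constant. Walking back from any $j$ to the nearest element of $\mathcal V$ shows that
$$
\Xi\le\sum_{j\in\mathcal V}x_j+\sum_{j\ge2,\ j\notin\mathcal V}(x_j-x_{j-1})_+. \tag{E.4}
$$

**The second sum.** Since $\sigma(-1)>1/4$,
$$(x_j-x_{j-1})_+\le\mathbf 1\{u_j>-1\}\,|u_j-u_{j-1}|\le4\sigma(u_j)|u_j-u_{j-1}|.$$
Apply Lemma C.3(2) to the pair $(\ell_0,\ell_j)$ with $f=u_j-u_{j-1}$. By (E.3), the second sum has expectation $O(B\iota_0+B^2\tau)=O(B\iota_0)$.

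**The first sum.** Relative entropy dominates squared Hellinger distance. So Lemma C.3(1) gives
$$
\mathbb E\Big(\sqrt{\sigma(u_j)}-\sqrt{p_j}\Big)^2\lesssim\iota_0\qquad(j\ge1). \tag{E.5}
$$
As $p_j<p_0$, this implies $\mathbb P(u_j>-1)\lesssim\iota_0$, and so $\mathbb Ex_j\lesssim B\iota_0$. It remains to show that $|\mathcal V|\lesssim\Lambda$.

Let $m_j=\sigma^{-1}(p_j)<0$. By log-concavity of $\sigma$, we have $\sigma(m_j+1)\ge1.4p_j$ and $\sigma(m_j-1)\le0.6p_j$. So (E.5) gives $\mathbb P(|u_j-m_j|\ge1)\lesssim\iota_0/p_j$. For $C_1$ large, this probability is at most $1/4$ for all $j\in\mathcal V\setminus\{1\}$.

Suppose two such indices $i\ne j$ had $|m_i-m_j|\le1$. Then $|u_i-u_j|\le3$ with probability at least $1/2$. Each of $\ell_i,\ell_j$ would beat the other with probability at least $\sigma(-3)/2>p_0$, so they would be tied. This is impossible.

These values $m_j$ are therefore $1$-separated. They lie in $[-3\Lambda,0]$, because $m_j\ge\log p_j\ge\log N^{-3}$. Hence $|\mathcal V|\le3\Lambda+2$, and (E.4) proves the lemma. ∎

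## F Proof of Corollary 4.4

Run a learner attaining the bound on $R_0^*$. Output its recommendation rule from a uniformly random round, viewed as a function of the item set. Since $\mathcal A_t$ is independent of the past, the expected gap on a fresh set is $\mathbb ER_0/T$. This gives the upper bound.

The first construction in Section D.1 gives a lower bound of order $\min\{B,d/\sqrt T\}$. For the other term, take $\theta^*=B\omega/2$. Offer $\mathcal C_d$ with probability $\min\{1,d/(32T)\}$, and offer a single item otherwise.

By Markov's inequality, with probability at least $1/2$ the set $\mathcal C_d$ appears at most $d/16$ times. Given such a sequence of sets, the argument for (D.2) shows that the expected gap on $\mathcal C_d$ is at least $cB$. The overall expected gap is therefore at least $cB\min\{1,d/T\}$. ∎

## G Ancillary Lemmas

**(F1)** $|\sigma(x)-\sigma(x')|\ge\sigma'(x)\,|x-x'|/(1+|x-x'|)$. To see this, integrate $\sigma'(x+s)\ge\sigma'(x)e^{-|s|}$ and use $1-e^{-r}\ge r/(1+r)$ for $r\ge0$.

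**(F2)** $\mathrm{kl}(\sigma(x)\,\|\,\sigma(x'))\le(x-x')^2/8$. The left side is a Bregman divergence of $\log(1+e^x)$, whose second derivative is at most $1/4$.

**(F3)** For probability laws $P,Q$ and an event $E$,
$$P(E)\le\mathrm{KL}(P\|Q)+2Q(E),\qquad P(E)\log\frac1{Q(E)}\le\mathrm{KL}(P\|Q)+\log2.$$
Both follow from the Donsker–Varadhan inequality $\mathbb E_Ph\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^h$, with $h=\mathbf 1_E$ and $h=\mathbf 1_E\log(1/Q(E))$ respectively.

**(F4)** $I(X;Y)\le\mathbb E\,\mathrm{KL}(P_{Y\mid X}\,\|\,Q)$ for every law $Q$, with equality when $Q$ is the law of $Y$. The same holds conditionally on a third variable, on which $Q$ may then depend.
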